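# Exact Regret Bounds for Tracking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret for tracking a moving comparator, to within a factor $1+o(1)$, for every even convex cost of movement and every smooth matching loss with bounded scalar outcomes. The regret per trial is the infimum of an explicit quotient of one-dimensional integrals. For the loss $\frac12(w-y)^2$ on $[-1,1]$ and comparators of path length $R$, the minimax regret is asymptotic to $\frac32(\omega^2TR^2)^{1/3}$, where $\omega\tanh\omega=1$. A simple algorithm meets this bound at every horizon, up to an additive logarithm. We also obtain the exact constant for every first-order $\ell_p$ Sobolev ball. The proofs use a potential function which transforms linearly under infimal convolution.

## 1 The tracking problem

We study the following game. On each trial $t=1\ldots T$ a learner chooses a real number $w_t$. An adversary then reveals an outcome $y_t\in[-1,1]$, and the learner pays $l(w_t,y_t)$, where

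$$l(w,y)=F(w)-wy$$

is the matching loss for the link $f=F'$. We assume that $F$ is three times continuously differentiable and $F''>0$. Up to terms which do not depend on $w$, the choice $F(w)=w^2/2$ gives the squared loss $\frac12(w-y)^2$, and $F(w)=\ln\cosh w$ gives the logistic loss.

The learner competes with all paths $u_1\ldots u_T$ in a compact interval $I$ of positive length with $f(I)\subseteq[-1,1]$. A path is charged for its moves according to a *movement cost* $L:\mathbb R\to[0,\infty]$. This may be any even closed convex function with $L(0)=0$ which is finite near zero and not identically zero. The minimax regret is

$$V_T(L)=\inf_{\text{learner}}\ \sup_{y,u}\left[\sum_{t=1}^T\big(l(w_t,y_t)-l(u_t,y_t)\big)-\sum_{t=1}^{T-1}L(u_{t+1}-u_t)\right]$$

For example, $L(v)=\lambda|v|$ charges for path length, and the indicator function of an interval imposes a speed limit.

Gordon [Gor99] sought worst-case bounds as precise as the average-case bounds of statistics. His most precise comparison is for estimating a mean by gradient descent with a small fixed learning rate $\eta$. In our normalization, with unit variance, he finds a regret of about $\eta/2$ per trial in the worst case and $\eta/4$ on average. A fixed learning rate lets an algorithm follow a moving target, and gradient descent is the MAP (maximum a posteriori) algorithm for a quadratic movement cost. We ask how much regret per trial *any* algorithm must accept in order to follow a target, for an arbitrary convex cost.

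To state the answer, let $v_0=\max\{v:L(v)=0\}$. For $s>0$, let $\Lambda(s)$ be the value of $L$ at a point where $s$ is a subgradient, or $\infty$ if there is no such point. This determines $\Lambda$ almost everywhere. For $J>0$ define

$$\kappa(L,J)=\inf_\zeta\ \frac{v_0+\int_0^\infty\big(\frac J2\zeta'(s)^2+\Lambda(s)\zeta(s)^2\big)s^{-2}\,ds}{\int_0^\infty\big(1-\zeta(s)^2\big)s^{-2}\,ds}\tag{1}$$

The infimum is over nonconstant, locally absolutely continuous $\zeta:[0,\infty)\to[0,1]$ with $\zeta(0)=1$ and finite numerator. We take $0\cdot\infty=0$ and write $\kappa(L)=\kappa(L,1)$.

The limit of a small learning rate corresponds to the costs $L_\epsilon(v)=\epsilon^2L(v/\epsilon^3)$ as $\epsilon\to0$. Our main result, Theorem 2, is that over long horizons

$$V_T(L_\epsilon)=\big(\kappa(L,J)+o(1)\big)\,T\epsilon^2,\qquad J=\max_{c\in I}\frac{(1-f(c)^2)^2}{F''(c)}$$

So the loss enters through only one number. For both squared and logistic loss, $J=1$ if $0\in I$. Theorem 3 deduces that the minimax regret against a first-order $\ell_p$ Sobolev ball of radius $R$ is asymptotic to $\gamma_p(JTR^2)^{1/3}$. Figure 1 lists three cases.

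| Cost $L(v)$ | $\kappa(L)$ | Comparison class | $\gamma_p$ |
|---|---|---|---|
| $\lambda\lvert v\rvert$ | $\omega^2/(2\lambda^2)$ | Path length, $p=1$ | $\frac32\omega^{2/3}\approx1.694$ |
| $v^2/(2\eta^2)$ | $\eta/2$ | Ellipsoid, $p=2$ | $3\cdot2^{-5/3}\approx0.945$ |
| Indicator of $[-v_0,v_0]$ | $(2v_0)^{2/3}/2$ | Lipschitz, $p=\infty$ | $2^{-1/3}\approx0.794$ |

*Figure 1: Some exact constants. Here $\omega\approx1.1997$ is the positive root of $\omega\tanh\omega=1$.*

Regret against moving comparators goes back to [HW98, HW01, Zin03]. For curved losses, the order $T^{1/3}R^{2/3}$ is established up to logarithmic factors in [BW21], and its dependence on dimension is studied in [LWZ⁺26]. Entropy methods [RS15, GG15] give orders of growth for much more general classes, but not leading constants.

Exact answers have been rare. The game with squared loss and quadratic cost is solved in [KMBA15]. For coding Gaussian data, [Mou23] expresses minimax regret through intrinsic volumes, which are known for monotone paths [GV01] and Lipschitz paths [KZ16]. The last two rows of Figure 1 agree with what these results give. In statistics, Pinsker's theorem [Pin80] gives the exact constant of quadratic risk for ellipsoids, and we know of no counterpart for balls of bounded variation.

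Our results go further in three ways. First, one formula covers every movement cost. To our knowledge, no constant was known for path length or for any finite $p\ne2$. Second, the formula holds for all smooth matching losses. Third, for path length the constant is attained by an explicit algorithm with a finite-horizon guarantee. In other respects the results are narrower than those based on entropy: predictions are scalar, and costs involve only first differences.

Section 2 introduces the potential, and Section 3 uses it to solve a coding problem. Section 4 gives the algorithm for path length and needs only Section 2. The later sections prove the general theorem and apply it.

## 2 Convex duality

We use standard facts about convex functions from [Roc70]. Call $m:\mathbb R\to(-\infty,\infty]$ a *score* if it is closed and convex, tends to $\infty$ in both directions, and is finite on some open interval. In our applications $m(x)$ is the least loss plus cost of a path ending at $x$, so the MAP algorithm would predict its minimizer. Observing an outcome adds a loss function to $m$. Allowing a move replaces $m$ by the infimal convolution

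$$(m\Box L)(x)=\min_v\,[m(x-v)+L(v)]$$

which is again a score.

Let $M(s)$ be the value of $m$ at a point where $s$ is a subgradient, or $\infty$ if there is none. In particular $M(0)=\min m$. The points where $m\Box L$ has subgradient $s$ are the sums of points where $m$ and $L$ have subgradient $s$, and the values at these points add. So convolution with $L$ preserves the minimum, lengthens the interval of minimizers by $2v_0$, and replaces $M(s)$ by $M(s)+\Lambda(|s|)$ for almost every $s$.

Let $g$ be a nonnegative even function for which $g_\infty=\lim_{s\to\infty}g(s)/s$ exists and is finite. Define the potential

$$Z_g(m)=\int_{\operatorname{dom}m}e^{-m(x)}g(m'(x))\,dx+g_\infty\sum_b e^{-m(b)}$$

where $b$ runs over the finite endpoints of $\operatorname{dom}m$. For $g(s)=|s|$ this is the total variation of $e^{-m}$, which equals $2e^{-\min m}$.

A *weight* is a nonconstant, even, continuously differentiable convex function $X$ with $X(0)=1$ and

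$$\Xi(s)\stackrel{\text{def}}{=}X(s)-sX'(s)\ge0$$

Since $(X/s)'=-\Xi/s^2$, the ratio $X(s)/s$ decreases to $X_\infty>0$. Hence $X_\infty|s|\le X(s)\le1+X_\infty|s|$, and

$$2X_\infty e^{-\min m}\ \le\ Z_X(m)\ \le\ \int e^{-m}+2X_\infty e^{-\min m}\tag{2}$$

Infimal convolution is not linear in $e^{-m}$. Nevertheless, its effect on the potential is a linear operation on the weight.

**Lemma 1** *For every score $m$ and weight $X$ we have $Z_X(m\Box L)=Z_{X^+}(m)$, where*

$$X^+(s)=X(s)+|s|\left[v_0X(0)+\int_0^{|s|}\big(1-e^{-\Lambda(r)}\big)\frac{\Xi(r)}{r^2}\,dr\right]$$

*Also, restricting $m$ to a closed subinterval of its domain does not increase $Z_X(m)$.*

PROOF: For $s\neq0$ we have $X(s)=X_\infty|s|+|s|\int_{|s|}^\infty\Xi(r)r^{-2}dr$. For almost every $r>0$, the integral of $e^{-m}m'$ over $\{0<m'<r\}$ is $e^{-M(0)}-e^{-M(r)}$. Negative slopes are symmetric. If $\ell$ is the length of the interval of minimizers, Tonelli's theorem gives

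$$Z_X(m)=\big(\ell X(0)+2X_\infty\big)e^{-M(0)}+\int_{\mathbb R}\big(e^{-M(0)}-e^{-M(r)}\big)\frac{\Xi(r)}{r^2}\,dr$$

Convolution with $L$ increases this expression by

$$2v_0X(0)e^{-M(0)}+\int_0^\infty\big(e^{-M(r)}+e^{-M(-r)}\big)\big(1-e^{-\Lambda(r)}\big)\frac{\Xi(r)}{r^2}\,dr$$

For almost every $r$, the factor $e^{-M(r)}+e^{-M(-r)}$ equals $Z_g(m)$ with $g(s)=|s|\mathbf 1\{|s|>r\}$. The first claim follows because $Z_g$ is linear in $g$.

Cutting the domain at $b$ creates an endpoint term $X_\infty e^{-m(b)}$. The part removed contributes at least $X_\infty$ times the variation of $e^{-m}$ beyond $b$, and that variation is at least $e^{-m(b)}$. □

We need two more facts. Put $s_\infty=\lim_{v\to\infty}L(v)/v\in(0,\infty]$, and let $L^*$ be the convex dual of $L$. Almost everywhere on $(0,s_\infty)$ we have $\Lambda(s)/s^2=(L^*(s)/s)'$, and $L^*(s)/s\to v_0$ as $s\to0$. So $\Lambda(s)/s^2$ is locally integrable on $[0,s_\infty)$. Beyond $s_\infty$ we have $\Lambda=\infty$.

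Next, rescaling $s$ in (1) gives

$$\kappa(L_\epsilon)=\epsilon^2\kappa(L),\qquad\kappa(L,\rho^3)=\rho\,\kappa(L/\rho)\tag{3}$$

As an infimum of affine functions, $\kappa(L,J)$ is concave in $J>0$ and therefore continuous.

## 3 Proof strategy

The proof of Theorem 2 has four steps. We first construct weights which solve a differential inequality associated with (1). We then show that one observation and one move multiply such a weight by nearly a constant. Summing over trials evaluates the minimax regret of a coding problem. Finally, in Section 5, we show that every matching loss is locally a multiple of a coding loss.

### 3.1 Existence

**Lemma 2** *Let $k>0$ and $k\ne\kappa(L)$. There are a weight $\chi$ with locally Lipschitz derivative and a function $0\le\tilde\Lambda\le\Lambda$ with the following properties. Put*

$$\xi=\chi-s\chi',\qquad\Gamma(s)=v_0+\int_0^s\tilde\Lambda(r)\frac{\xi(r)}{r^2}\,dr,\qquad\psi(s)=|s|\,\Gamma(|s|)$$

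*Then $\Gamma$ is bounded, and:*

*(a) If $k>\kappa(L)$, then $\tilde\Lambda=\Lambda$ and $\frac12\chi''\le k\chi-\psi$ almost everywhere.*

*(b) If $k<\kappa(L)$, then $\frac12\chi''=(k\chi-\psi)_+$, and this function is bounded.*

PROOF: On $[0,s_\infty)$ solve the linear system

$$\chi''=2k\chi-2s\Gamma,\qquad\Gamma'=\Lambda\,(\chi-s\chi')/s^2$$

with $\chi(0)=1$, $\chi'(0)=0$ and $\Gamma(0)=v_0$. A solution exists because the coefficients are locally integrable. Put $a=k\chi/s-\Gamma=\chi''/(2s)$. Then

$$\xi'=-2s^2a,\qquad a'=-(k+\Lambda)\xi/s^2\tag{4}$$

and as $s\to0$,

$$\xi=1+O(s^2),\qquad a=k/s-v_0+o(1)\tag{5}$$

Let $(0,s_0)\subseteq(0,s_\infty)$ be the largest initial interval on which $\xi$ and $a$ are both positive. Both decrease there, so both have limits at $s_0$. On this interval $\Gamma$ is nondecreasing and lies below the decreasing function $k\chi/s$, so it is bounded.

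For a test function $\zeta$ in (1) with $J=1$, let $Q(\zeta)$ be the numerator minus $k$ times the denominator. That is,

$$Q(\zeta)=v_0+\lim_{t\to0}\left[\int_t^\infty e_\zeta\,ds-\frac kt\right],\qquad e_\zeta=\frac{\frac12\zeta'^2+(k+\Lambda)\zeta^2}{s^2}$$

*Case A: $s_0=\infty$ or $\xi(s_0)=0$.* If $s_0$ is finite, continue $\chi$ linearly beyond it, so that $\xi=0$ there. By (4), $e_\xi=-(\xi a)'$ on $(0,s_0)$. Hence $\int_t^\infty e_\xi\le\xi(t)a(t)$, and (5) gives $Q(\xi)\le0$. So $\kappa(L)\le k$.

The inequality in (a) is an equality on $(0,s_0)$. Beyond $s_0$ both $\chi/s$ and $\Gamma$ are constant, so $k\chi-\psi=s\,a(s_0)\ge0=\chi''$.

*Case B: $s_0<\infty$ and $\xi(s_0)>0$.* Put $b=a/\xi$. By (4), $b'=2s^2b^2-(k+\Lambda)/s^2$. So for every test function,

$$e_\zeta+(b\zeta^2)'=\frac{(\zeta'+2s^2b\zeta)^2}{2s^2}\ge0\quad\text{on }(0,s_0)$$

Either $a(s_0)=0$, or $s_0=s_\infty$. In the latter case $\zeta(s_0)=0$, because the numerator of (1) is finite. Thus $b\zeta^2$ vanishes at $s_0$, and $\int_t^\infty e_\zeta\ge b(t)\zeta(t)^2$. The Cauchy–Schwarz inequality gives $1-\zeta(t)=O(t^{3/2})$, so (5) yields $Q(\zeta)\ge0$. So $\kappa(L)\ge k$.

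If $a(s_0)>0$, replace the infinite value of $\Lambda$ beyond $s_0$ by a large constant and continue solving the system. By (4), if the constant is large enough then $a$ reaches zero before $\xi$ does. Move $s_0$ to that point.

Now $a(s_0)=0$. Beyond $s_0$, continue $\chi$ linearly and put $\tilde\Lambda=0$. There $\chi/s$ decreases and $\Gamma$ is constant, so $k\chi-\psi\le0$. This gives the conclusion of (b).

In both cases, extend $\chi$ to an even function. We have shown that $k>\kappa(L)$ forces Case A and $k<\kappa(L)$ forces Case B. □

The proof also gives a way to evaluate $\kappa$. Suppose positive functions $\xi,a$ satisfy (4) on $(0,\infty)$ and (5) at zero, and $a/\xi\to0$ at infinity. Then the calculations of both cases apply, so $\kappa(L)=k$.

### 3.2 One-step change

Fix $k$ and $\chi$ as in Lemma 2. Put $X(s)=\chi(\epsilon s)$, and form $X^+$ using the cost $L_\epsilon$. From now on, $C$ denotes constants independent of $\epsilon$ and of the number of trials.

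**Lemma 3** *Let $N$ be a random variable with mean zero, variance $v$ and $|N|\le B$. As $\epsilon\to0$ with $L,k,B$ fixed, the following hold uniformly in $s$ and in the law of $N$:*

$$\begin{aligned}E\,X^+(s+N)&\le\big(1+(k\max(v,1)+o(1))\epsilon^2\big)X(s)&&\text{if }k>\kappa(L)\\E\,X^+(s+N)&\ge\big(1+(k-o(1))\epsilon^2\big)X(s)-C\epsilon^2|1-v|&&\text{if }k<\kappa(L)\end{aligned}$$

PROOF: For $L_\epsilon$, the quantities $v_0$ and $\Lambda(s)$ become $\epsilon^3v_0$ and $\epsilon^2\Lambda(\epsilon s)$. So

$$X^+(r/\epsilon)=\chi(r)+|r|\left[\epsilon^2v_0+\int_0^{|r|}\big(1-e^{-\epsilon^2\Lambda(t)}\big)\frac{\xi(t)}{t^2}\,dt\right]$$

In case (a) this is at most $\chi+\epsilon^2\psi$. In case (b) it is at least $\chi+\epsilon^2\psi-o(\epsilon^2)\chi$. To see this, lower $\Lambda$ to $\tilde\Lambda$, apply dominated convergence, and use $1+|r|\le C\chi(r)$.

The function $\chi$ is Lipschitz. The function $\Gamma$ is continuous, monotone and bounded, hence uniformly continuous. So changing $r$ by $O(\epsilon)$ changes $\chi(r)$ and $\psi(r)$ by $o(1)\chi(r)$, uniformly in $r$. Also,

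$$E\chi(r+\epsilon N)=\chi(r)+\epsilon^2E\left[N^2\int_0^1(1-t)\chi''(r+t\epsilon N)\,dt\right]$$

In case (a), the coefficient of $\epsilon^2$ in $EX^+$ is therefore at most $v(k\chi-\psi)+\psi+o(1)\chi$. Both $k\chi-\psi$ and $\psi$ are nonnegative, which gives the first claim. In case (b), the coefficient is at least $v(k\chi-\psi)_++\psi-o(1)\chi$. The positive part is bounded, which gives the second. □

### 3.3 Amortized analysis

Let $q$ be a two-point distribution with mean zero and variance one. Let $p_x(z)=q(z)e^{xz-\Psi(x)}$ be its exponential family. Our estimates will be uniform over all $q$ supported in a fixed bounded interval. For closed intervals $D_0\subseteq D$ define

$$S_n(D_0,D)=\sum_{z_1\ldots z_n}\ \sup_{x\in D^n,\ x_1\in D_0}\ \prod_{t=1}^np_{x_t}(z_t)\ \exp\Big(-\sum_{t<n}L_\epsilon(x_{t+1}-x_t)\Big)$$

This is Shtarkov's sum [Sht87] with a penalty, and its logarithm is the minimax regret for coding $z_1\ldots z_n$. A constant path shows that it is at least one.

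**Lemma 4** *Let $k>\kappa(L)$. Let $D_0\subseteq[-1,1]$ have positive length, let $D$ be either $D_0$ or $\mathbb R$, and put $\bar v=\max(1,\sup_D\Psi'')$. Then, uniformly in $n$,*

$$\ln S_n(D_0,D)\le(\bar vk+o(1))\,n\epsilon^2+C\ln(1/\epsilon)$$

PROOF: Let $m_1$ be the indicator function of $D_0$. Let $m_{t+1}$ be the restriction to $D$ of $(m_t-\ln p_\cdot(z_t))\Box L_\epsilon$. The supremum in the definition of $S_n$ is then $e^{-\min m_{n+1}}$. Put

$$\Phi_t=\sum_{z_1\ldots z_{t-1}}Z_X(m_t)$$

For every score $m$, the definition of the potential gives

$$\sum_zZ_{X^+}\big(m-\ln p_\cdot(z)\big)=\int e^{-m(x)}E_{z\sim p_x}X^+\big(m'(x)+\Psi'(x)-z\big)\,dx+X^+_\infty\sum_be^{-m(b)}\tag{6}$$

Under $p_x$, the variable $\Psi'(x)-z$ is bounded, with mean zero and variance $\Psi''(x)$. So Lemma 3 bounds the integrand. Dividing its inequality by $s$ and letting $s\to\infty$ bounds the endpoint terms in the same way. With Lemma 1 we get

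$$\Phi_{t+1}\le\big(1+(\bar vk+o(1))\epsilon^2\big)\Phi_t$$

Finally, $\Phi_1=|D_0|+2\epsilon\chi_\infty$, and $\Phi_{n+1}\ge2\epsilon\chi_\infty S_n$ by (2). □

**Lemma 5** *Let $D=[-\delta,\delta]$ with $\delta$ of order $\epsilon^{3/4}$. If $\epsilon\to0$ and $T\epsilon^2/\ln(1/\epsilon)\to\infty$, then*

$$\ln S_T(D,D)=(\kappa(L)+o(1))\,T\epsilon^2$$

PROOF: Since $\Psi''=1+O(\delta)$ on $D$, the upper bound follows from Lemma 4. The lower bound is trivial if $\kappa(L)=0$. Otherwise fix $0<k<\kappa(L)$, and choose a block length $n=o(T)$ with

$$n\epsilon^2/\ln(1/\epsilon)\to\infty,\qquad n\epsilon^2\le\epsilon^{-1/8}$$

Run the recursion of Lemma 4 from $D_0=[-\delta/2,\delta/2]$, with no restriction of the domain.

We first show that paths which leave $D$ are negligible. There are $\alpha,\beta>0$ such that $L(v)\ge\alpha|v|-\beta$, and so

$$L_\epsilon(v)\ge\alpha|v|/\epsilon-\beta\epsilon^2\tag{7}$$

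A path which starts in $D_0$ and reaches a point $x\notin D$ within $n$ moves pays at least $\alpha|x|/(2\epsilon)-\beta n\epsilon^2$. Use this estimate for half of its cost. For the other half, apply Lemma 4 to the cost $L/2$ on $\mathbb R$. For $t\le n+1$ and $x\notin D$ the result is

$$\sum_{z_1\ldots z_{t-1}}e^{-m_t(x)}\le\exp\big(-\alpha|x|/(4\epsilon)+C\epsilon^{-1/8}\big)$$

Let $H_t$ be the integral of the left side over $x\notin D$. Since $\delta/\epsilon$ has order $\epsilon^{-1/4}$, the numbers $H_t$ are uniformly smaller than any power of $\epsilon$. By the same argument, so is $S_n(D_0,\mathbb R)-S_n(D_0,D)$.

Now apply the identity of Lemma 1, equation (6), and the second part of Lemma 3. Inside $D$ the term $C\epsilon^2|1-v|$ is $o(\epsilon^2)X(s)$. So

$$\Phi_{t+1}\ge\theta\Phi_t-CH_t,\qquad\theta=1+(k-o(1))\epsilon^2$$

Since $\Phi_1\ge\delta$, we get $\Phi_{n+1}\ge\theta^n\delta/2$ for small $\epsilon$. On the other hand, (2) gives

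$$\Phi_{n+1}\le H_{n+1}+(2\delta+2\epsilon\chi_\infty)S_n(D_0,\mathbb R)\le3\delta\,S_n(D,D)$$

Therefore $S_n(D,D)\ge\theta^n/6$.

It remains to join blocks. Since $L$ is finite near zero, we can split $D$ into $K\le\epsilon^{-3}$ cells so that a move within a cell costs at most one. For some cells $A,B$, the sum restricted to paths from $A$ to $B$ is at least $S_n(D,D)/K^2$. Since $L$ is even, reversing time gives the same sum for paths from $B$ to $A$.

Alternate these two kinds of block, and keep the path constant on any leftover trials. This gives

$$S_T(D,D)\ge\big(\theta^n/(6eK^2)\big)^{\lfloor T/n\rfloor}=\exp\big((k-o(1))T\epsilon^2\big)$$

Now let $k$ increase to $\kappa(L)$. □

## 4 Path length

For $L(v)=\lambda|v|$ the potential yields an explicit algorithm, and the loss need not be a matching loss. Suppose that each $l(\cdot,y)$ is convex and bounded below, with a $\beta$-Lipschitz derivative. Suppose also that $l$ is *$\eta$-mixable*: for every probability measure $\pi$ on $\mathbb R$ there is a prediction $w(\pi)$ with

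$$e^{-\eta l(w(\pi),y)}\ge\int e^{-\eta l(u,y)}\,d\pi(u)\quad\text{for all }y$$

Squared and logistic loss satisfy these conditions with $\beta=\eta=1$; see [Vov01] for mixability. Put $\mu=\eta\lambda$ and $d=\omega/\mu$.

> TRACKING ALGORITHM: Start with $m_1(u)=\mu\operatorname{dist}(u,I)$. On trial $t$, for each $u$ and each choice of sign, place mass
> $$\exp\big(-m_t(u)\pm d\,m_t'(u)\big)\,du$$
> at the point $u\mp d$. Normalize to get $\pi_t$, and predict $w(\pi_t)$. After seeing $y_t$, set
> $$m_{t+1}=\big(m_t+\eta\,l(\cdot,y_t)\big)\,\Box\,\mu|\cdot|$$

The update of $m_t$ is the dynamic program for the fused lasso [Joh13]. For squared loss $m_t$ has $O(t)$ quadratic pieces, so a prediction requires $O(t)$ Gaussian integrals.

**Theorem 1** *For every $T$, every sequence of outcomes, and every path with $u_1\in I$, the tracking algorithm satisfies*

$$\sum_{t=1}^T\big(l(w_t,y_t)-l(u_t,y_t)\big)\le\lambda\sum_{t<T}|u_{t+1}-u_t|+\frac{\beta\omega^2T}{2\eta^2\lambda^2}+\frac1\eta\ln\big(1+\eta\lambda|I|\big)$$

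PROOF: Let $X(s)=\cosh(ds)$ for $|s|\le\mu$, and continue $X$ linearly. The equation $\omega\tanh\omega=1$ says that the linear pieces pass through the origin. So $X$ is a weight, $\Xi$ vanishes outside $[-\mu,\mu]$, and $X(s)\le\cosh(ds)$ everywhere.

For the cost $\mu|v|$ we have $v_0=0$ and $\Lambda=0$ on $(0,\mu)$. Hence $X^+=X$, and by Lemma 1 moves do not change the potential. Writing $g=\eta\,l(\cdot,y_t)$, we get

$$\begin{aligned}Z_X(m_{t+1})&\le\int e^{-m_t-g}\cosh\big(d\,m_t'+d\,g'\big)\,du\\&=\frac12\sum_\pm\int e^{-m_t\pm dm_t'}\,e^{-g\pm dg'}\,du\\&\le e^{\eta\beta d^2/2}\,\frac12\sum_\pm\int e^{-m_t\pm dm_t'}\,e^{-g(u\mp d)}\,du\\&\le e^{\eta\beta d^2/2}\,e^{-g(w_t)}\,Z_X(m_t)\end{aligned}$$

The third line uses the Lipschitz bound on $g'$. The last uses mixability, together with $|m_t'|\le\mu$, which makes the total mass of the mixture equal to $Z_X(m_t)$.

Multiply these inequalities over all trials. We have $Z_X(m_1)=|I|+2X_\infty$ with $X_\infty=\cosh(\omega)/\mu$. By (2), $Z_X(m_{T+1})\ge2X_\infty e^{-\min m_{T+1}}$. The result follows because $\min m_{T+1}$ is at most $\eta$ times the loss plus cost of the given path. □

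For squared loss, $I=[-1,1]$ and path length at most $R$, the choice $\lambda=(\omega^2T/R)^{1/3}$ gives regret at most

$$\tfrac32(\omega^2TR^2)^{1/3}+\ln(1+2\lambda)$$

Theorem 3 will show that the first term cannot be improved. The learner need not know $R$ or $T$: mixing over positive integers $\lambda$ with prior $1/(\lambda(\lambda+1))$ adds only $R+O(\ln(2+\lambda))$ to the bound.

## 5 General regret bounds

### 5.1 Preliminaries

We return to matching losses. For now let the outcomes be $\pm Y$, where $Y\ge1$. Fix a center $c\in I$ at which $\sigma^2=Y^2-f(c)^2$ is positive, and put

$$h=F''(c),\qquad\tau=\sigma^2/h,\qquad\rho_c=(\sigma^4/h)^{1/3},\qquad\epsilon_c=\epsilon\,(h/\sigma)^{1/3}$$

Let $\delta=\epsilon^{3/4}$, and call $[c-\delta,c+\delta]$ the *window* at $c$. Change variables to

$$x=(u-c)h/\sigma,\qquad z=(y-f(c))/\sigma$$

Let $q$ be the law on the two values of $z$ which has mean zero. Its variance is one. For $|u-c|=O(\delta)$, Taylor expansion of $F$ and $\Psi$ gives

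$$l(u,y)=l(c,y)-\tau\ln\frac{p_x(z)}{q(z)}+O(\delta^3)\tag{8}$$

The error is $o(\epsilon^2)$. The costs transform exactly:

$$L_\epsilon(u'-u)=\tau\,(L/\rho_c)_{\epsilon_c}(x'-x),\qquad\tau\epsilon_c^2=\rho_c\epsilon^2\tag{9}$$

**Lemma 6** *Let $P$ be a nonnegative penalty, not identically infinite, on paths of $n$ trials in the window. Put*

$$S=\sum_z\sup_x\prod_tp_{x_t}(z_t)e^{-P(x)}$$

*The minimax regret against these paths, with outcomes $\pm Y$ and penalty $\tau P$, is $\tau\ln S+O(n\delta^3)$. The upper bound is attained with predictions in the window.*

PROOF: Following [Sht87], let $Q(z)$ be the summand divided by $S$. Changing one $z_t$ from its lower to its upper value multiplies $Q(z)$ by a factor between the odds of $p_x$ at the two ends of the window. Summing over other coordinates preserves this property. So the conditional law of $z_t$, given any set of other coordinates, is $p_x$ for some $x$ in the window.

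For the upper bound, predict the point corresponding to the conditional law given the past. The learner's probabilities multiply to $Q(z)$, so (8) gives the claim.

For the lower bound, draw the outcomes from $Q$. The conditional mean of $y_t$ is $f(c)+O(\delta)$, so the prediction with least conditional expected loss is within $O(\delta)$ of $c$. By (8) and Gibbs' inequality, every learner has expected loss at least

$$E\sum_t\big(l(c,y_t)+\tau\ln q(z_t)\big)-\tau E\ln Q(z)-O(n\delta^3)$$

The expected loss plus penalty of the best path is the same expression with $S\,Q(z)$ in place of $Q(z)$, up to $O(n\delta^3)$. Subtracting proves the claim. □

### 5.2 The bound

**Theorem 2** *Let $L$ be any movement cost and $l$ any matching loss as in Section 1. Put $J=\max_{c\in I}(1-f(c)^2)^2/F''(c)$. If $\epsilon\to0$ and $T\epsilon^2/\ln(1/\epsilon)\to\infty$, then*

$$V_T(L_\epsilon)=\big(\kappa(L,J)+o(1)\big)\,T\epsilon^2$$

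PROOF: For the lower bound take $Y=1$ and $c$ in the interior of $I$, and keep only the paths in the window at $c$. Lemmas 5 and 6, with (9), give

$$V_T(L_\epsilon)\ge\big(\rho_c\,\kappa(L/\rho_c)-o(1)\big)T\epsilon^2$$

By (3) the constant is $\kappa(L,\rho_c^3)$. We can choose $c$ to make $\rho_c^3$ arbitrarily close to $J$.

For the upper bound fix $Y>1$. It is enough to treat outcomes $\pm Y$. Indeed, given an algorithm for these outcomes, round each past $y_t$ independently to $\pm Y$ with mean $y_t$, and predict the expectation of the algorithm's prediction. The loss is affine in $y$ and convex in $w$, so any regret bound carries over. Since $Y>1$, the value $\sigma$ is bounded away from zero, and our estimates are uniform over $c\in I$.

Choose $\rho>\max_c\rho_c$ and $k>\kappa(L/\rho)$, and put $\vartheta=\max_c\rho_c/\rho<1$. In each window use Lemma 6 with the penalty given by $(L/\rho)_{\epsilon_c}$. By Lemma 4 and (9), the regret of this local algorithm over $n$ trials, against any path in the window, is at most

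$$\vartheta\sum_tL_\epsilon(u_{t+1}-u_t)+(\rho k+o(1))\,n\epsilon^2+C\ln(1/\epsilon)\tag{10}$$

We combine the local algorithms using a switching prior, as in [HW98]. Take a grid of $O(1/\delta)$ centers in $I$, with spacing at most $\delta/2$. A *plan* divides the trials into consecutive segments and assigns a center to each. It predicts by running the local algorithm on each segment. Our prior starts a new segment with probability $\epsilon^3$ on each trial and picks centers uniformly. A plan with $j$ switches then has

$$-\ln(\text{prior})\le2T\epsilon^3+C(j+1)\ln(1/\epsilon)$$

Since $F''>0$, the loss is exp-concave on a compact neighborhood of $I$. So the exponentially weighted average of the plans trails each plan by at most a constant times its negative log prior [KW99].

Given a path $u$, form a plan greedily. Begin each segment with the nearest center, and switch when the path leaves the window. Each switch uses at least $\delta/2$ of path length. By (7),

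$$j\le C\epsilon^{1/4}\Big(\sum_tL_\epsilon(u_{t+1}-u_t)+T\epsilon^2\Big)$$

Sum (10) over the segments and add the cost of the prior. Since $\epsilon^{1/4}\ln(1/\epsilon)\to0$, the regret against $u$ is at most

$$(\vartheta+o(1))\sum_tL_\epsilon(u_{t+1}-u_t)+(\rho k+o(1))\,T\epsilon^2$$

As $\vartheta<1$, this proves $V_T(L_\epsilon)\le(\rho k+o(1))T\epsilon^2$. By (3) and continuity in $J$, we can choose $Y$, $\rho$ and $k$ to make $\rho k$ arbitrarily close to $\kappa(L,J)$. □

## 6 Examples

We first verify the values of $\kappa$ in Figure 1.

For $L(v)=\lambda|v|$ we have $s_\infty=\lambda$. The system in Lemma 2 has the solution $\chi(s)=\cosh(\sqrt{2k}\,s)$. Here $a$ stays positive, and $\xi$ first vanishes at $s=\omega/\sqrt{2k}$. So Case A occurs exactly when $k\ge\omega^2/(2\lambda^2)$, and this threshold is $\kappa(L)$.

For the other two costs we use the remark after Lemma 2. If $L(v)=v^2/(2\eta^2)$, then $\Lambda(s)=\eta^2s^2/2$, and we can take

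$$\xi=e^{-\eta s^2/2},\qquad a=\frac{\eta\,\xi}{2s},\qquad k=\frac\eta2$$

This is Gordon's worst-case figure for gradient descent. If $L$ is the indicator of $[-v_0,v_0]$, then $\Lambda=0$. With $\alpha=(2v_0)^{1/3}$ we can take

$$\xi=(1+\alpha s)e^{-\alpha s},\qquad a=\frac{\alpha^2e^{-\alpha s}}{2s},\qquad k=\frac{\alpha^2}2$$

Next we replace the charge for movement by a budget. For $1\le p<\infty$ let

$$\mathcal U_p(R)=\Big\{u\in I^T:\ \frac1T\sum_{t<T}\big|T(u_{t+1}-u_t)\big|^p\le R^p\Big\}$$

and let $\mathcal U_\infty(R)$ consist of the paths whose moves are all at most $R/T$. Thus $\mathcal U_1(R)$ is the set of paths of length at most $R$. Define

$$\gamma_p=\inf_{\lambda>0}\big[\kappa(\lambda|\cdot|^p)+\lambda\big],\qquad\gamma_\infty=2^{-1/3}$$

**Theorem 3** *Fix $1\le p\le\infty$. If $R/T\to0$ and $TR^2/\ln^3(T/R)\to\infty$, then the minimax regret against $\mathcal U_p(R)$ is*

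$$(\gamma_p+o(1))\,(JTR^2)^{1/3}$$

PROOF: Put $\epsilon^3=R/T$, so that $T\epsilon^2=(TR^2)^{1/3}$. For $p=\infty$ the claim is Theorem 2 for the indicator of $[-1,1]$, together with (3).

For finite $p$ let $L=|\cdot|^p$. The budget says $\sum_tL_\epsilon(u_{t+1}-u_t)\le T\epsilon^2$. So Theorem 2 bounds the regret by $(\kappa(\lambda L,J)+\lambda+o(1))T\epsilon^2$ for each $\lambda>0$. By (3), the infimum of this constant is $J^{1/3}\gamma_p$.

For the lower bound we may assume $\gamma_p>0$. Take $Y=1$ and work in the window at an interior center $c$. Write $A(x)=\sum_tL_{\epsilon_c}(x_{t+1}-x_t)$ and $N=T\epsilon_c^2$. By (9), the budget becomes $A(x)\le N$. Let $S(\lambda)$ be the sum in Lemma 6 for the penalty $\lambda A$. Lemma 5 and (3) give

$$\ln S(\lambda)=(G(\lambda)+o(1))N,\qquad G(\lambda)=\kappa(\lambda L)=\lambda^{-2/(3p-2)}\kappa(L)$$

Choose $\lambda$ slightly larger than the minimizer of $G(\lambda)+\lambda$, so that $b=-G'(\lambda)<1$. Fix $0<\theta<1-b$. For each $z$, let $x(z)$ attain the supremum in $S(\lambda)$.

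For $0<t<\lambda$, the terms with $A(x(z))>(b+\theta)N$ sum to at most $S(\lambda-t)e^{-t(b+\theta)N}$. The terms with $A(x(z))<(b-\theta)N$ sum to at most $S(\lambda+t)e^{t(b-\theta)N}$. For small fixed $t$, both bounds are $o(S(\lambda))$, because $G'(\lambda)=-b$.

In the remaining terms, the path meets the budget and pays a penalty of at least $\lambda(b-\theta)N$. So if we replace the penalty by the indicator of the budget, the sum is at least $\frac12S(\lambda)e^{\lambda(b-\theta)N}$. Lemma 6 now gives regret at least

$$\big(G(\lambda)+\lambda(b-\theta)-o(1)\big)\rho_cT\epsilon^2$$

Let $\theta\to0$, let $\lambda$ decrease to the minimizer, and let $\rho_c^3\to J$. □

## 7 Regression problems

We can also regard $u_1\ldots u_T$ as the values of a function at $T$ equally spaced design points. In the protocol of [KKM16], the adversary presents each point once, in an order which it may choose adaptively. The learner sees the point, predicts, and then sees its outcome.

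**Corollary 1** *Theorems 2 and 3 hold, with the same constants, when the adversary chooses the order.*

PROOF: The lower bounds hold because the adversary may use the natural order. For the upper bounds, the local algorithm of Lemma 6 conditions on whichever outcomes in its segment have been revealed. Its conditional probabilities multiply to $Q(z)$ in every order. Plans are defined by the positions of the design points, and neither the rounding nor the averaging of plans depends on the order of presentation. □

## 8 Conclusion

We have determined the asymptotic minimax regret of scalar tracking for every even convex movement cost and every smooth matching loss. The cost enters through the quotient (1), and the loss enters through the number $J$. This gives a worst-case analogue of Pinsker's theorem for all first-order $\ell_p$ balls, including bounded variation.

The calculation rests on Lemma 1. The function which the MAP algorithm minimizes evolves by a nonlinear rule. But if we integrate its negative exponential against a function of its slope, then both observing and moving act linearly on that function. The minimax problem over paths is thereby reduced to an ordinary differential equation.

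Several questions remain open. We do not have exact constants for higher differences, for vector predictions with a Euclidean movement cost, or for design points which are unknown in advance. Also, the algorithm in Theorem 2 is not efficient. It would be useful to find an algorithm as simple as that of Section 4 for every movement cost.
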